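# Bounds on the Distribution of a Sum of Three or More Random Variables

Claude

*Autonomous unpublished manuscript*

### *Why the lower bound in Kolmogorov's problem is not achieved*

**Abstract.** Fix the marginal distributions of $X_1,\dots,X_n$ and let $S$ be their sum. The best-possible lower bound on $P(S\le z)$ need not be achieved by any joint distribution; Zhang and Richardson (2024) studied this for $n=2$. We ask whether such failures are the exception or the rule, and find that the answer changes between two and three summands. For two densities with no common flat level, the bound is achieved at all but countably many $z$. If three of the marginals have continuous positive densities on the line or on a right half-line, it is achieved at no $z$ where it is positive.

The second statement follows from a structure theorem that needs no formula for the bound. There are finite unions of intervals, of positive probability, on which every joint distribution minimizing $P(S<z)$ makes the sum exactly $z$. For the same marginals, we deduce that the worst-case Value-at-Risk is never attained and that the usual extension of Makarov's formula is never sharp where the bound is positive. We also apply the results to contrasts of several potential outcomes.

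## 1 Introduction

Kolmogorov's problem asks how small and how large the distribution function of a sum can be when only the distributions of the summands are known. For two summands it was solved by Makarov (1982) and Rüschendorf (1982), and by Frank et al. (1987) in the language of copulas.

Zhang and Richardson (2024) separated bounds that cannot be improved from bounds that some joint distribution *achieves*. The lower bound on $P(S<z)$ is always achieved, whereas the lower bound on $P(S\le z)$ may not be. Their examples of failure involve special pairs of marginals, such as two uniform distributions. This suggests a question: at how many thresholds does achievability fail for ordinary marginals, and does the answer depend on the number of summands?

For $n\ge3$ no general formula for the bound is known. The direct extension of Makarov's formula, called the standard bound (see Denuit et al. 1999), was improved through duality by Embrechts and Puccetti (2006). For densities that are monotone in the relevant tail, exact solutions were found by Wang et al. (2013), Puccetti and Rüschendorf (2013), Jakobsons et al. (2016) and Blanchet et al. (2020), building on Wang and Wang (2011). These solutions typically contain a *joint mix*, that is, an event on which the summands vary but their sum is constant. Puccetti and Wang (2015) discuss the same pattern in numerical solutions.

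The closest structural result is Theorem 3 of Blanchet et al. (2020). It assumes that their convolution bound is sharp, and concludes that some optimizer has a jointly mixed part, whose probability is allowed to be zero.

In this paper we prove that a joint mix of positive probability is present in *every* optimizer. We assume that three of the marginals have continuous positive densities on the line or on a right half-line. We make no assumption of monotonicity, of equal marginals, of finite moments, or of sharpness of any formula. The joint mix places an atom of $S$ at $z$, and so the lower bound on $P(S\le z)$ cannot be achieved. For example, at thresholds where the bound is positive, it is always achieved for two normal summands and never for three.

The proof examines the sets on which an optimal dual solution increases. Optimality forces the distance from one summand down to its set to be at least the sum of the distances from the other summands up to theirs. When a density is continuous, small upward and downward distances have almost the same distribution. These two facts are compatible for two summands, but very restrictive for three.

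Section 2 sets up the bound and its dual. Section 3 treats two summands. Section 4 contains the main result, Theorem 10, followed by its consequences and by examples showing its limits. Section 5 turns to treatment effects.

## 2 Bounds on the sum of $n$ random variables

Let $F_1,\dots,F_n$ be right-continuous distribution functions. A *coupling* is a joint distribution of $(X_1,\dots,X_n)$ with these marginals. With $S=X_1+\dots+X_n$, put
$$
\underline J(z)=\inf P(S\le z),\qquad \overline J(z)=\sup P(S\le z),
$$
where both extrema are over all couplings.

**Definition 1.** The lower bound is *achievable at $z$* if some coupling has $P(S\le z)=\underline J(z)$. A coupling is *extremal at $z$* if it minimizes $P(S<z)$.

### 2.1 Prior results

The set of couplings is weakly compact. By the portmanteau theorem, extremal couplings exist and $\overline J(z)$ is attained; see Zhang and Richardson (2024, Appendix C). For $n=2$, Makarov's formula is
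$$
\underline J(z)=\sup_x\max\{F_1(x)+F_2(z-x)-1,\,0\}.\tag{1}
$$
For general $n$ we rely on duality.

**Theorem 2 (Kellerer 1984).** *For a bounded Borel function $c$ on $\mathbb R^n$, the supremum of $E\,c(X_1,\dots,X_n)$ over couplings equals the infimum of $\sum_i\int\psi_i\,dF_i$ over integrable functions $\psi_i:\mathbb R\to(-\infty,\infty]$ with $\sum_i\psi_i(x_i)\ge c(x_1,\dots,x_n)$ everywhere.*

Suppose that nonnegative Borel functions $\varphi_i$ satisfy
$$
\sum_i\varphi_i(x_i)\ge1\quad\text{whenever}\quad\sum_i x_i>z.\tag{2}
$$
Taking expectations gives
$$
\sum_i\int\varphi_i\,dF_i\ \ge\ 1-\underline J(z).\tag{3}
$$

**Definition 3.** A *certificate at $z$* is a tuple of nondecreasing, left-continuous functions $\varphi_i:\mathbb R\to[0,1]$ that satisfies (2) and gives equality in (3). Its *active sets* $K_1,\dots,K_n$ are the supports of the measures $d\varphi_1,\dots,d\varphi_n$.

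**Example 4.** Take three Pareto marginals, $F_i(x)=1-x^{-2}$ for $x\ge1$. The solution of Wang et al. (2013) gives $\underline J(z)=1-24/z^2$ for $z>\sqrt{24}$. The functions $\varphi_i(x)=\min\{1,(4x/z-1)^+\}$, of the kind used by Embrechts and Puccetti (2006), form a certificate. Each active set is $[z/4,z/2]$.

### 2.2 What does a certificate say about extremal couplings?

The first lemma collects routine consequences of duality.

**Lemma 5.** *Let $F_1$ be continuous and let $t=\underline J(z)>0$. A certificate at $z$ exists, and the following hold for every certificate.*

*(i) Every extremal coupling has $P(S<z)=t$ and $\sum_i\varphi_i(X_i)=\mathbf 1\{S\ge z\}$ almost surely.*

*(ii) Each $d\varphi_i$ is a probability measure with compact support. With $\alpha_i=\min K_i$ and $\beta_i=\max K_i$,*
$$
\{\varphi_i=0\}=(-\infty,\alpha_i],\qquad F_i(\alpha_i)\ge t,\qquad \beta_i\le z-\sum_{j\ne i}\alpha_j .
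$$

*(iii) For $h>0$,*
$$
0\le\underline J(z)-\underline J(z-h)\le\int\{F_1(x)-F_1(x-h)\}\,d\varphi_1(x).
$$

*Proof.* Apply Theorem 2 to $\mathbf 1\{\sum x_i>z\}$, and take feasible functions $\psi_i$ with total integral $V<1$. Each $\psi_i$ is bounded below, and the numbers $b_i=\inf\psi_i$ have a sum $b\in[0,V]$. Put
$$
\varphi_i(x)=\min\Big\{1,\ \frac{\inf_{y\ge x}\psi_i(y)-b_i}{1-b}\Big\}.
$$
These functions are nondecreasing and take values in $[0,1]$. They satisfy (2) because the indicator is nondecreasing in each argument. Their total integral is at most $(V-b)/(1-b)\le V$.

Let $V\to1-t$ and take a pointwise limit using Helly's selection theorem. Passing to left-continuous versions does not increase the integrals, and it preserves (2) because $\{\sum x_i>z\}$ is open. The result is a certificate.

(i) By (2), on $\{S\ge z\}$ we have $\varphi_1(X_1+)+\sum_{i>1}\varphi_i(X_i)\ge1$. Since $F_1$ is continuous, $\varphi_1(X_1+)=\varphi_1(X_1)$ almost surely. Thus every coupling satisfies $\sum_i\varphi_i(X_i)\ge\mathbf 1\{S\ge z\}$ almost surely, and so $P(S<z)\ge t$. The minimum of $P(S<z)$ is at most $\underline J(z)$, so it equals $t$. Under an extremal coupling the two sides of the almost sure inequality have the same mean, and hence agree.

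(ii) By (i), $P(\varphi_i(X_i)=0)\ge t$, so every $\varphi_i$ vanishes somewhere. If $\varphi_j(x_j)=0$ for all $j\ne i$, then (2) gives $\varphi_i(x)=1$ for $x>z-\sum_{j\ne i}x_j$. The assertions follow from this and left-continuity.

(iii) The tuple $(\varphi_1(\cdot+h),\varphi_2,\dots,\varphi_n)$ satisfies (2) at $z-h$. Apply (3) and Fubini's theorem. $\square$

In the setting of Lemma 5, **the bound is achievable at $z$ if and only if some extremal coupling has $P(S=z)=0$.** Also, $\underline J$ is a continuous distribution function when $F_1$ is continuous. It is right-continuous as an infimum of distribution functions, it is left-continuous by (iii), and it tends to $1$ because $\underline J(z)\ge1-\sum_i\{1-F_i(z/n)\}$.

A *gap* of $K_i$ is a component of $\mathbb R\setminus K_i$. Define the distances to $K_i$ on the left and on the right, with values in $[0,\infty]$, by
$$
L_i(x)=\inf\{s\ge0:x-s\in K_i\},\qquad R_i(x)=\inf\{s\ge0:x+s\in K_i\}.
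$$
When no argument is shown, $L_i$ and $R_i$ are evaluated at $X_i$.

**Lemma 6.** *Let $F_1,\dots,F_r$ be continuous, where $2\le r\le n$. Let $\underline J(z)>0$ and fix a certificate. Under every extremal coupling, almost surely,*
$$
L_i\ \ge\ (S-z)^++\sum_{j\le r,\ j\ne i}R_j,\qquad i=1,\dots,r.\tag{4}
$$
*Moreover, the events $\{X_i\in K_i\}$, $i\le r$, are almost surely equal to a single event $\mathcal E$, on which $S=z$.*

*Proof.* We may assume that the identity in Lemma 5(i) holds and that no $X_i$ with $i\le r$ is an endpoint of a gap of $K_i$. If $S<z$, then $\varphi_i(X_i)=0$, so $X_i<\alpha_i$ and $L_i=\infty$.

Suppose that $S\ge z$ and that (4) fails for $i$. We can choose $s>L_i$ and numbers $e_j\in[0,R_j)$, taking $e_j=0$ if $R_j=0$, such that
$$
s<S-z+\sum_{j\le r,\ j\ne i}e_j .
$$
Replace $X_i$ by $X_i-s$, and each of these $X_j$ by $X_j+e_j$. The new point has coordinate sum greater than $z$, and $\varphi_j(X_j+e_j)=\varphi_j(X_j)$.

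The open interval $(X_i-s,X_i)$ meets $K_i$. Indeed, if $L_i>0$ it contains $X_i-L_i$, and if $L_i=0$ then $X_i$ is a point of $K_i$ that is not the endpoint of a gap. Hence $\varphi_i(X_i-s)<\varphi_i(X_i)$. The certificate sums to less than $1$ at the new point, contradicting (2).

Finally, if $X_i\in K_i$ then $L_i=0$. This rules out $S<z$, and (4) then gives $S=z$ and $R_j=0$ for the other $j\le r$. Thus $X_j\in K_j$. $\square$

## 3 Two summands: failure is exceptional

Say that two densities $f,g$ have a *common flat level* if, for some $c>0$, both $\{f=c\}$ and $\{g=c\}$ have positive Lebesgue measure. This cannot occur if either density is piecewise strictly monotone on its support.

**Theorem 7.** *Let $n=2$, and let the marginals $F,G$ have densities $f,g$ with no common flat level. Then the lower bound is achievable at all but countably many $z$.*

*Proof.* Write $X,Y$ for the summands and $t=\underline J(z)$. Define
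$$
M_z=\{x:F(x)+G(z-x)-1=\underline J(z)\}.
$$
We use the copula $C_t$ of Frank et al. (1987). Let $U$ be uniform on $(0,1)$, let $V=U$ if $U\le t$, and let $V=1+t-U$ otherwise. Set $X=F^{-1}(U)$ and $Y=G^{-1}(V)$. If $U>t$ and $X+Y\le z$, then $F(X)+G(z-X)-1\ge U+V-1=t$, so $X\in M_z$ by (1). Hence $P(S\le z)\le t+P(X\in M_z)$, and failure of achievability implies $P(X\in M_z)>0$.

Suppose that $P(X\in M_z)>0$ for uncountably many $z$. The corresponding pairs $(z,\mathbf 1_{M_z})$ lie in the separable space $\mathbb R\times L^1(dF)$, so they are not all isolated from one another. We can therefore find such a $z$, and $z_k\to z$ with $z_k\ne z$, for which
$$
P(X\in M_z\setminus M_{z_k})\le2^{-k-1}P(X\in M_z),\qquad k\ge1.
$$
The set $M=M_z\cap\bigcap_kM_{z_k}$ then has $P(X\in M)>0$. For $x\in M$,
$$
\frac{G(z_k-x)-G(z-x)}{z_k-z}=\frac{\underline J(z_k)-\underline J(z)}{z_k-z}.
$$
The right side does not depend on $x$. Thus $g(z-x)$ equals a constant $c$ for almost every $x\in M$. Since $F(x)+G(z-x)$ is constant on $M$, we also have $f(x)=g(z-x)=c$ almost everywhere on $M$. As $P(X\in M)>0$, the constant is positive and is a common flat level, a contradiction. $\square$

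Suppose that $F$ and $G$ are real-analytic on $\mathbb R$. Then $P(X\in M_z)>0$ forces $M_z=\mathbb R$, and letting $x\to\infty$ gives $t=0$. In particular, for two normal summands the bound is achievable wherever it is positive.

When failure does occur, the active sets can be complicated.

**Example 8.** Let $C\subset[0,1]$ be a compact, nowhere dense set of positive Lebesgue measure, and let $\Phi$ be the standard normal distribution function. For small $t>0$ there is a compactly supported $C^\infty$ function $w$ with $0\le w\le t$, $\{w=t\}=C$ and $|w'|\le\Phi'/2$. Put $F=\Phi$ and $G(y)=\Phi(y)+w(-y)$. Both have positive $C^\infty$ densities. Since $F(x)+G(-x)-1=w(x)$, we have $\underline J(0)=t$.

If $\nu$ is a probability measure with support $C$, then $\varphi_1(x)=\nu((-\infty,x))$ and $\varphi_2(y)=\nu((-y,\infty))$ form a certificate at $0$ with $K_1=C$. By Lemma 6, every extremal coupling has $P(S=0)\ge P(X\in C)>0$. So the bound is not achievable at $0$.

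Here $F(x)+G(-x)$ is not constant in a neighborhood of any maximizer. The local constancy condition in Theorem 21 of Zhang and Richardson (2024) is therefore not necessary for failure.

## 4 Three or more summands: failure is the rule

**Definition 9.** A distribution is *regular* if it has a density that, for some $a\in[-\infty,\infty)$, vanishes on $(-\infty,a]$ and is continuous and positive on $(a,\infty)$.

The normal, Student, logistic, lognormal, gamma, Weibull and Pareto distributions are regular. So are all finite normal mixtures, whatever their number of modes.

### 4.1 Every extremal coupling contains a joint mix

**Theorem 10.** *Let $F_1,\dots,F_r$ be regular, where $3\le r\le n$, and let the other marginals be arbitrary. Let $\underline J(z)>0$ and fix any certificate at $z$.*

*(i) For $i\le r$, the set $K_i$ is a finite union of disjoint compact intervals $[\alpha_{ik},\beta_{ik}]$, some of which may be points. The densities satisfy*
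$$
\sum_{i\le r}\sum_kf_i(\alpha_{ik})\ \ge\ (r-1)^2\sum_{i\le r}\sum_kf_i(\beta_{ik}).\tag{5}
$$

*(ii) The probabilities $P(X_i\in K_i)$, $i\le r$, have a common value $m>0$. Under every extremal coupling these events coincide almost surely, and $S=z$ on them.*

*(iii) There is $\delta>0$ such that every extremal coupling has $P(z-\delta<S<z)=0$.*

*(iv) The lower bound is not achievable at $z$: every coupling has $P(S\le z)>\underline J(z)$.*

Part (i) excludes the Cantor sets of Example 8, and part (ii) shows that the atom can never be removed. The constant in (5) is optimal; see Example 18.

The proof uses two lemmas. In both we fix a certificate at a point with $\underline J(z)>0$. We assume only that, for $i\le r$, $F_i$ has a density $f_i$ that is continuous on a neighborhood of $[\alpha_i,\beta_i]$. By Lemma 5(ii), regular marginals have this property. For small $\varepsilon>0$, set $T_i^\varepsilon=0$ on $K_i$ and
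$$
T_i^\varepsilon(x)=\log\frac{\min\{L_i(x),\varepsilon\}}{\min\{R_i(x),\varepsilon\}},\qquad x\notin K_i .
$$
Define
$$
A_i(\varepsilon)=\int T_i^\varepsilon f_i\,dx,\qquad B_i(\varepsilon)=P(0<R_i\le\varepsilon/2).
$$
Neither quantity depends on the coupling.

**Lemma 11.** *For small $\varepsilon$, the function $T_i^\varepsilon f_i$ is integrable. The two unbounded gaps together contribute $\varepsilon\{f_i(\alpha_i)-f_i(\beta_i)\}+o(\varepsilon)$ to $A_i(\varepsilon)$. The contribution $A_I(\varepsilon)$ of a bounded gap $I=(u,v)$ satisfies*
$$
|A_I(\varepsilon)|\le2\,\operatorname{osc}_I(f_i)\min\{|I|,\varepsilon\},\qquad \lim_{\varepsilon\downarrow0}\frac{A_I(\varepsilon)}{\varepsilon}=f_i(v)-f_i(u),\tag{6}
$$
*where $\operatorname{osc}_I(f_i)=\sup_If_i-\inf_If_i$.*

*Proof.* Off $K_i$ we have $T_i^\varepsilon(x)=\log^+(\varepsilon/R_i(x))-\log^+(\varepsilon/L_i(x))$. Since $\int_0^\varepsilon\log(\varepsilon/s)\,ds=\varepsilon$, continuity of $f_i$ gives both limiting statements. The same identity gives $\int_I|T_i^\varepsilon|\,dx\le2\varepsilon$.

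We also have $|T_i^\varepsilon(x)|\le|\log(L_i(x)/R_i(x))|$, whose integral over $I$ is $(2\log2)|I|\le2|I|$. Summing over gaps proves integrability.

Reflection about the midpoint of $I$ changes the sign of $T_i^\varepsilon$, so $\int_IT_i^\varepsilon\,dx=0$. We may therefore subtract $\inf_If_i$ from $f_i$ when computing $A_I(\varepsilon)$, which gives the inequality in (6). $\square$

The next lemma is where a third summand is needed.

**Lemma 12.** *If $r\ge3$, then for small $\varepsilon$,*
$$
\sum_{i\le r}A_i(\varepsilon)\ \ge\ \frac{\log2}{r}\sum_{i\le r}B_i(\varepsilon).\tag{7}
$$

*Proof.* Take an extremal coupling. On $\mathcal E$, all $T_i^\varepsilon(X_i)$ vanish. Off $\mathcal E$, all $L_i$ and $R_i$ are positive. At such an outcome, relabel so that $R_1\le\dots\le R_r$. By (4), and because $r\ge3$,
$$
L_i\ge R_{i+1}\quad(i<r),\qquad L_r\ge R_1+R_2\ge2R_1 .
$$
The terms involving $R_2,\dots,R_r$ cancel, leaving
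$$
\sum_{i\le r}T_i^\varepsilon(X_i)\ \ge\ \log\frac{\min\{2R_1,\varepsilon\}}{\min\{R_1,\varepsilon\}}\ \ge\ (\log2)\,\mathbf 1\{R_1\le\varepsilon/2\}.
$$
In both cases, $\sum_iT_i^\varepsilon(X_i)\ge r^{-1}(\log2)\sum_i\mathbf 1\{0<R_i\le\varepsilon/2\}$. Now take expectations. $\square$

*Proof of Theorem 10.*

**Step 1: there are finitely many gaps.** Let $N(\varepsilon)$ be the sum of $\min\{|I|,\varepsilon\}$ over the bounded gaps of $K_1,\dots,K_r$. Choose $c>0$ such that $f_i\ge c$ on $[\alpha_i,\beta_i]$ for each $i\le r$. A bounded gap $I$ of $K_i$ contributes at least $c\min\{|I|,\varepsilon/2\}$ to $B_i(\varepsilon)$. Hence
$$
\sum_{i\le r}B_i(\varepsilon)\ge\frac c2N(\varepsilon).
$$
Fix $\eta>0$. By uniform continuity, only finitely many bounded gaps have $\operatorname{osc}_I(f_i)>\eta$. Lemma 11 gives a constant $C_\eta$ such that, for small $\varepsilon$,
$$
\sum_{i\le r}A_i(\varepsilon)\le2\eta N(\varepsilon)+C_\eta\,\varepsilon .
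$$
Take $\eta=c\log2/(8r)$. Then (7) implies $N(\varepsilon)=O(\varepsilon)$. By monotone convergence, $N(\varepsilon)/\varepsilon$ tends to the number of bounded gaps as $\varepsilon\downarrow0$. That number is therefore finite, and each $K_i$ has the form stated in (i).

**Step 2: inequality (5).** Take an extremal coupling, and take $\varepsilon$ so small that every gap is longer than $2\varepsilon$. Let $h(s)=(1-s/\varepsilon)^+$, with $h(\infty)=0$. All indices in this step are at most $r$.

Consider an outcome outside $\mathcal E$ with $L_i<\varepsilon$. For $j\ne i$, (4) gives $R_j<\varepsilon$. Since $L_j+R_j$ is the length of a gap, $L_j>\varepsilon$. Thus $h(L_i)$ is the only nonzero term among $h(L_1),\dots,h(L_r)$. As $h$ is nonincreasing and convex,
$$
h(L_i)\le h\Big(\sum_{j\ne i}R_j\Big)\le\frac1{r-1}\sum_{j\ne i}h\big((r-1)R_j\big).
$$
Consequently, almost surely outside $\mathcal E$,
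$$
\sum_ih(L_i)\le\frac1{r-1}\sum_ih\big((r-1)R_i\big).\tag{8}
$$
The expectations of these terms depend only on the marginals:
$$
E[h(L_i);\mathcal E^c]=\sum_k\int_0^\varepsilon h(s)f_i(\beta_{ik}+s)\,ds=\frac\varepsilon2\sum_kf_i(\beta_{ik})+o(\varepsilon),
$$
$$
E[h((r-1)R_i);\mathcal E^c]=\sum_k\int_0^{\varepsilon}h((r-1)s)f_i(\alpha_{ik}-s)\,ds=\frac{\varepsilon}{2(r-1)}\sum_kf_i(\alpha_{ik})+o(\varepsilon).
$$
Integrating (8), dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives (5).

**Step 3: the atom.** If every component were a point, the two double sums in (5) would be equal and positive. This is impossible because $(r-1)^2>1$. So some $K_i$ with $i\le r$ contains a nondegenerate interval, and $P(X_i\in K_i)>0$. Lemma 6 now gives (ii).

A coupling achieving the bound would be extremal with $P(S=z)=0$. Thus (ii) implies (iv).

**Step 4: no mass just below the atom.** Put $\delta=z-\sum_{j\le n}\alpha_j$. By Lemma 5(ii), $\delta\ge\beta_1-\alpha_1$, which is positive by (ii). Under an extremal coupling, $S<z$ implies $\varphi_j(X_j)=0$ for all $j\le n$, almost surely. Then $X_j\le\alpha_j$ for all $j$, so $S\le z-\delta$. $\square$

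Thresholds with $\underline J(z)=0$ are simpler. Let $z_0=\sup\{z:\underline J(z)=0\}$. If $z<z'<z_0$, a coupling that is extremal at $z'$ achieves the bound at $z$. Under the hypotheses of Theorem 10, the bound is therefore achievable at every $z<z_0$ and at no $z>z_0$. We make no claim about the single threshold $z_0$.

### 4.2 Implications of the structure theorem

The Value-at-Risk of $S$ at level $t$ is the left quantile $\operatorname{VaR}_t(S)=\inf\{x:P(S\le x)\ge t\}$. The supremum of the *right* quantile over couplings is always attained (Bernard et al. 2014; Blanchet et al. 2020, Proposition 3). Lin et al. (2026) study attainment of Value-at-Risk bounds for order statistics. For sums we obtain the following.

**Corollary 13.** *If at least three marginals are regular, then for no $t\in(0,1)$ is the supremum of $\operatorname{VaR}_t(S)$ over couplings attained.*

*Proof.* The supremum is at most $x$ exactly when $\underline J(x)\ge t$. It therefore equals $z=\min\{x:\underline J(x)\ge t\}$, and $\underline J(z)=t$ by continuity. A coupling with $\operatorname{VaR}_t(S)=z$ has $P(S\le x)<t$ for all $x<z$. Hence $P(S<z)\le t$, and the coupling is extremal. Theorem 10(iii) then gives $P(S\le z-\delta)=t$, a contradiction. $\square$

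The standard bound is known to fail to be sharp for particular marginals (Embrechts and Puccetti 2006). It fails for all regular ones.

**Corollary 14.** *If at least three marginals are regular and $\underline J(z)>0$, then*
$$
\underline J(z)>\sup_{x_1+\dots+x_n=z}\Big\{\sum_iF_i(x_i)-(n-1)\Big\}.
$$

*Proof.* The weak inequality is (3) with $\varphi_i=\mathbf 1_{(x_i,\infty)}$. Suppose that equality holds, with common value $t>0$. Along a maximizing sequence, eventually $F_i(x_i)\ge t/2$ for all $i$. The coordinates are thus bounded below and, having sum $z$, bounded above. By upper semicontinuity the supremum is attained at some $x^*$. The functions $\mathbf 1_{(x_i^*,\infty)}$ then form a certificate whose active sets are points, contradicting Theorem 10(ii). $\square$

Inequality (5) also bounds the size of the atom, without knowledge of a certificate.

**Corollary 15.** *Let all $n\ge3$ marginals be regular, let $t=\underline J(z)>0$, and put $q_i=F_i^{-1}(t)$. Suppose that on $[q_i,\,z-\sum_{j\ne i}q_j]$ each $f_i$ is continuously differentiable, with $f_i\ge\lambda(1-F_i)$ and $-f_i'\le\Lambda f_i$, where $\lambda,\Lambda>0$. Then every extremal coupling has*
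$$
P(S=z)\ \ge\ \frac{n-2}{(n-1)^2}\,\frac{\lambda}{\Lambda}\,(1-t).
$$

*Proof.* By Lemma 5(ii), $K_i$ lies in the stated interval. Using (5) with $r=n$,
$$
n\Lambda m\ \ge\ \sum_{i,k}\{f_i(\alpha_{ik})-f_i(\beta_{ik})\}\ \ge\ \frac{n(n-2)}{(n-1)^2}\sum_if_i(\alpha_i).
$$
Moreover,
$$
\sum_if_i(\alpha_i)\ge\lambda\sum_i\{1-F_i(\alpha_i)\}\ge\lambda\sum_i\int\varphi_i\,dF_i=\lambda(1-t).\qquad\square
$$

### 4.3 Densities that may vanish

Bounded and disconnected supports can be handled with slightly more smoothness. Call $F$ *smooth* if it has a density that is locally absolutely continuous on $(a,\infty)$, where $a=\inf\{x:F(x)>0\}$. The density may have zeros. Every $\operatorname{Beta}(p,q)$ distribution with $q>1$ is smooth.

**Theorem 16.** *Suppose that at least three marginals are smooth.*

*(i) If $\underline J(z)>0$ and the bound is achievable at $z$, then $\underline J$ has left derivative zero at $z$. Consequently, the values $\underline J(z)$ at achievable thresholds form a Lebesgue null set.*

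*(ii) If all marginals are smooth and $f_i>0$ wherever $0<F_i<1$, then the bound is achievable at no $z$ with $0<\underline J(z)<1$.*

*Proof.* Let $F_1,\dots,F_r$ be the smooth marginals. Suppose that the bound $t=\underline J(z)>0$ is achievable, and fix a certificate. Lemma 6 gives $P(X_i\in K_i)=0$ for $i\le r$. Thus $f_i=0$ almost everywhere on $K_i$, and hence $f_i'=0$ almost everywhere on $K_i$.

Lemmas 11 and 12 apply by Lemma 5(ii). Since $\operatorname{osc}_I(f_i)\le\int_I|f_i'|$, dominated convergence in (6) gives
$$
\lim_{\varepsilon\downarrow0}\frac{A_i(\varepsilon)}{\varepsilon}=f_i(\alpha_i)-f_i(\beta_i)+\int_{[\alpha_i,\beta_i]\setminus K_i}f_i'=-\int_{K_i}f_i'=0 .
$$
By (7), $B_i(\varepsilon)=o(\varepsilon)$. For $x\in K_i$ we have $B_i(\varepsilon)\ge F_i(x)-F_i(x-\varepsilon/2)$, because $K_i$ has probability zero. Therefore
$$
f_i(x)=0\quad\text{for every }x\in K_i,\ i\le r.\tag{9}
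$$

(i) By (9) and uniform continuity, $F_1(x)-F_1(x-h)=o(h)$ uniformly in $x\in K_1$. Lemma 5(iii) shows that the left derivative of $\underline J$ at $z$ is zero.

Let $Q$ be the quantile function of the continuous distribution function $\underline J$. For all but countably many $t\in(0,1)$, the only solution of $\underline J(z)=t$ is $z=Q(t)$. If the bound is achievable there, $Q$ has infinite left derivative at $t$. A monotone function has a finite derivative almost everywhere, so these $t$ form a null set.

(ii) We have $F_i(\alpha_i)\ge t>0$, and $f_i(\alpha_i)=0$ by (9). Hence $F_i(\alpha_i)=1$ for every $i$. Then $1-t=\sum_i\int\varphi_i\,dF_i=0$. $\square$

### 4.4 Examples and summary

In Example 4 the active interval has probability $12/z^2$. Every extremal coupling therefore places at least half of the mass of $\{S\ge z\}$ exactly at $z$.

The next example shows that the mere existence of densities is not enough for Theorems 10 and 16.

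**Example 17.** Let $X_1$ be uniform on $[0,3]$, and let $X_2,X_3$ be uniform on $[0,1]$. These densities jump at the right ends of their supports. For $t\in(0,1)$ and $z=2+3t$, every coupling has $P(S\le z)\ge P(X_1\le3t)=t$. Take $U,V$ as in the proof of Theorem 7, and set $X_1=3U$ and $X_2=X_3=V$. On $\{U>t\}$ we have $S=2+2t+U>z$. So the bound is achieved at every level $t$.

**Example 18.** The constant in (5) cannot be increased. Let $r=n\ge3$ and $\rho>(n-1)^2$. There is a continuous nonincreasing function $g$ on $[0,1]$ with
$$
g(0)=\rho,\qquad g(1)=1,\qquad\int_0^1(x-1/n)g(x)\,dx=0 .
$$
Indeed, the integral is negative for the step function dropping from $\rho$ to $1$ at $1/n$, and positive for the constant $\rho$. Approximate both in $L^1$ by continuous nonincreasing functions with the required endpoint values, and take a convex combination.

Extend $g$ to $(1,\infty)$ so that it is continuous, positive, nonincreasing and integrable. Extend it by the constant $\rho$ on $(a,0)$, and normalize to obtain a regular density $f$ with distribution function $F$. Put $c=1-F(1)$ and $m=F(1)-F(0)$. Choose $a$ so negative that $t=F(0)-(n-1)c>0$. Let every marginal be $F$.

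The functions $\varphi_i(x)=\min\{1,x^+\}$ satisfy (2) at $z=1$ and have total integral $m+nc=1-t$. Thus $\underline J(1)\ge t$.

Wang and Wang (2011) proved that $n$ copies of a distribution with a monotone density on $[0,1]$ and mean in $[1/n,1-1/n]$ can be coupled to have constant sum. Using this, construct a coupling as follows.

- With probability $m$, draw all coordinates from $F$ conditioned on $[0,1]$, with sum $1$.
- For each $i$, with probability $c$, draw $s$ uniformly from $(0,c)$. Set $X_i=F^{-1}(1-c+s)$ and $X_j=-(n-1)s/f(0)$ for $j\ne i$. Then $S\ge1+s/f(1)-(n-1)^2s/f(0)>1$.
- With probability $t$, draw all coordinates from $F$ conditioned below its $t$-quantile.

Each marginal is $F$, and $P(S<1)\le t$. By Lemma 5(i), $\underline J(1)=t$, so the $\varphi_i$ form a certificate. Its active sets are $[0,1]$, and the ratio of the two double sums in (5) is $\rho$.

Table 1 collects the conclusions.

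| Marginals | Where the lower bound is achievable | Result |
|---|---|---|
| $n=2$, densities with no common flat level | At all but countably many $z$ | Theorem 7 |
| At least three regular | Nowhere | Theorem 10 |
| At least three smooth | At most on a null set of levels $\underline J(z)$ | Theorem 16(i) |
| $n\ge3$, all smooth, with $f_i>0$ where $0<F_i<1$ | Nowhere | Theorem 16(ii) |

*Table 1: Achievability of the lower bound on $P(S\le z)$, among thresholds with $0<\underline J(z)<1$.*

## 5 Application to individual treatment effects

A randomized experiment with $n$ arms identifies the marginal distributions of the potential outcomes $Y_1,\dots,Y_n$ and leaves their coupling unrestricted. Consider an individual-level contrast $\Delta=\sum_ic_iY_i$. Examples are the interaction $Y_{11}-Y_{10}-Y_{01}+Y_{00}$ in a factorial design and the second difference across three doses. Let $\underline J$ and $\overline J$ be the bounds for the summands $c_iY_i$.

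**Corollary 19.** *Suppose that at least three of the outcomes with $c_i\ne0$ have continuous positive densities on $\mathbb R$. If $\underline J(z)>0$, then the set of values of $P(\Delta\le z)$ compatible with the marginals is the half-open interval*
$$
\big(\underline J(z),\ \overline J(z)\big].
$$
*Likewise, the supremum of $P(\Delta<z)$ is not attained whenever it is less than $1$.*

*Proof.* Mixtures of couplings are couplings, so the set is an interval. Its upper endpoint is attained by compactness. Its lower endpoint is not attained, by Theorem 10. The last assertion follows by applying that theorem to $-\Delta$ at $-z$. $\square$

For a two-arm effect $Y_1-Y_0$ whose marginal densities have no common flat level, Theorem 7 shows that the corresponding interval is closed for all but countably many $z$. For the contrasts in Corollary 19, by comparison, no population compatible with the experiment attains a positive lower bound.
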